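# Modified-Regret-Matching Leads to Backward Induction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Modified-regret-matching, the payoff-based procedure of Hart and Mas-Colell, leads to the set of correlated equilibria. It includes vanishing trembles, introduced for statistical reasons. We ask what these trembles select. Let the procedure be run, unchanged, at every node of a generic finite game of perfect information, by players who are never told whether their node has been reached. We show that the empirical distribution of play converges almost surely to the backward induction equilibrium, both on and off the path. With trembles of size $\delta_t$, a node that lies $r$ mistakes off the path is reached with frequency asymptotic to an explicit multiple of $\delta_t^{1-2^{-r}}$, rather than $\delta_t^r$. In games with simultaneous moves that are solvable by dominance, learning stops precisely where two players err together.

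## 1 Introduction

Correlated equilibrium does not require a player to behave optimally in circumstances that never arise. In a game tree it therefore tolerates threats that would not be carried out. The classical remedy, due to Selten [1975], is to let the players tremble.

This paper takes up the reinforcement procedure of Hart and Mas-Colell [2001], henceforth [HM]. A player who follows it sees only his own actions and payoffs. He leaves his current action with a probability proportional to an estimate of his regret, and he also trembles with probability $\delta_t=\delta/t^\gamma$. The trembles make the estimation possible. Do they also refine the equilibrium that is reached?

There is reason to doubt it. To get $r$ steps off the equilibrium path, it seems that $r$ trembles must coincide, and for $r>1/\gamma$ this happens only finitely many times. Besides, a player who is off the path does not know it, and nearly all the payoffs he observes have nothing to do with his choice.

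We show that the procedure nevertheless performs backward induction, in trees of any depth and for all the values of $\gamma$ allowed in [HM]. The reason is that mistakes which seldom matter are corrected slowly. Heuristically, suppose that a node is reached with frequency $\rho$, and that its player errs with frequency $z$. He falls into the mistake at a rate of order $\delta_t$. He leaves it at a rate proportional to his regret, which is of order $\rho z$. Thus $z\cdot\rho z\approx\delta_t$, and the node following the mistake is reached with frequency
$$\rho z\approx\sqrt{\delta_t\,\rho}.$$
Starting from $\rho=1$, any fixed number of iterations leaves $\rho$ much larger than $\delta_t$. This is just what is needed for $z$ to be small.

The calculation presumes that the later players have already learned what to do. They can learn only if they are reached, and whether they are reached depends on what they do. Breaking this circle is the main task of the proof.

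Section 2 sets out the model and the theorems. Section 3 compares them with other procedures and with earlier work, and Section 4 is devoted to the proofs.

In short, a rule designed for unknown games in strategic form solves game trees, although no player is aware that there is a tree.

## 2 Model and results

The game $\Gamma$ is given by a finite tree with root $o$. Each nonterminal node is either a *chance node*, whose children have given positive probabilities, or a *decision node*. At a decision node $x$, a nonempty finite set $N(x)$ of players move simultaneously. Player $i$ has a finite action set $S^i$ of size $m^i\ge2$, and $x$ has one child for each action combination of $N(x)$. The game has *perfect information* if every $N(x)$ is a singleton.

We use the agent form: the sets $N(x)$ are disjoint, with union $N$. A person who moves at several nodes is represented by several players with the same payoffs. Each terminal node gives each $i\in N$ a payoff, of absolute value at most $M^i$.

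Put $S:=\prod_{i\in N}S^i$. For $s\in S$, let $u^i(s\mid x)$ be the expected payoff of $i$ when play starts at $x$, and let $u^i(s):=u^i(s\mid o)$. Functions on $S$ are extended multilinearly to mixed profiles. For $i\in N(x)$, we write $x(j,a)$ for the child of $x$ at which $i$ has chosen $j$ and the other players of $N(x)$ have chosen $a$.

We call $\Gamma$ *solvable*, with solution $b\in S$, if the values $V^i(x):=u^i(b\mid x)$ have the following property. Each set $N(x)$ can be ordered so that
$$V^i(x(b^i,a))>V^i(x(j,a))\tag{1}$$
for all $i\in N(x)$, all $j\ne b^i$, and all $a$ in which the players preceding $i$ follow $b$. Then $b$ is the unique subgame-perfect equilibrium, and an action $j\neq b^i$ is called a *mistake*. A game of perfect information is solvable if and only if its subgame-perfect equilibrium is unique, as it is for generic payoffs. The finitely repeated Prisoner's Dilemma is also solvable.

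The game is played at times $t=1,2,\dots$. In every period each player $i$ chooses an action $s^i_t$, whether or not his node is reached. The chance moves are drawn afresh, and $i$ observes only his realized payoff $U^i_t$. The players randomize independently, and $p^i_t$ denotes the mixed action of $i$.

We recall the procedure of [HM]. For $j\ne k$ in $S^i$, let
$$C^i_t(j,k):=\frac1t\sum_{\tau\le t:\,s^i_\tau=k}\frac{p^i_\tau(j)}{p^i_\tau(k)}U^i_\tau-\frac1t\sum_{\tau\le t:\,s^i_\tau=j}U^i_\tau ,$$
$$\Pi^i_t(j,k):=(1-\delta_t)\min\Big\{\frac{[C^i_t(j,k)]^+}{\mu},\frac1{m^i-1}\Big\}+\frac{\delta_t}{m^i}.\tag{2}$$
The diagonal entries complete $\Pi^i_t$ to a stochastic matrix, and $p^i_{t+1}:=\Pi^i_t(s^i_t,\cdot)$. The initial probabilities are arbitrary, subject to $p^i_1(j)\ge\delta/m^i$.

As in [HM], $\mu>2M^i(m^i-1)$ for all $i$, and $\delta_t:=\delta/t^\gamma$ with $0<\delta<1$ and $0\le\gamma<1/4$. When $\gamma=0$ we take $\delta\le1/2$. *In Theorems 1–4 every player follows (2).*

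Let $z_t\in\Delta(S)$ be the empirical distribution of $s_1,\dots,s_t$, with marginals $z^i_t$. Let $\rho_t(x)$ be the fraction of the first $t$ periods in which node $x$ was reached. The main result is:

**Theorem 1.** *Let $\Gamma$ be a game of perfect information with a unique subgame-perfect equilibrium $b$.*

*(i) If $\gamma>0$, then $z_t(b)\to1$ almost surely, and $\mathbf P[s_t=b]\to1$.*

*(ii) If $\gamma=0$, then $\liminf_t z_t(b)\ge1-K\delta^{2^{-d}}$ almost surely. Here $d$ is the largest number of decision nodes on a path, and $K$ depends only on $\Gamma$ and $\mu$.*

Since $b$ specifies an action at every node, this includes behavior off the path.

We next find how often each node is reached. Write $A_t\lesssim B_t$ if, almost surely, $A_t\le KB_t$ for all large $t$, where $K$ depends only on $\Gamma$, $\mu$ and $\gamma$. Write $A_t\asymp B_t$ if this holds in both directions, and $A_t\sim B_t$ if $A_t/B_t\to1$ almost surely.

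In a solvable game, call a node $x$ *unilateral* if the path to $x$ contains no two mistakes made at the same node. If that path contains $r$ mistakes in all, put
$$\alpha(x):=1-2^{-r}.$$
Under perfect information all nodes are unilateral.

For $i\in N(x)$, let $V(k)$ be the value to $i$ of the child of $x$ at which he chooses $k$ and the others follow $b$. Define $\phi^i(j)>0$, for $j\neq b^i$, by
$$\phi^i(j)\sum_{k}[V(k)-V(j)]^+=1+\sum_{k\ne b^i}\phi^i(k)\,[V(j)-V(k)]^+.\tag{3}$$
This system is solved recursively, from the worst action upward. With two actions, $\phi^i(j)$ is the reciprocal of the cost of the mistake.

Now define $c(x)$ on the unilateral nodes, starting from $c(o):=1$. A chance move multiplies $c$ by its probability, and a move without mistakes leaves $c$ unchanged. If $y$ follows $x$ through the mistake $j$ of player $i$, then
$$c(y):=\left(\frac{\mu\,\phi^i(j)}{m^i}\cdot\frac{1-\gamma\alpha(x)}{1-\gamma\alpha(y)}\cdot c(x)\right)^{1/2}.\tag{4}$$

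**Theorem 2.** *Let $x$ be a unilateral node of a solvable game. Then*
$$\rho_t(x)\asymp\delta_t^{\alpha(x)},$$
*and $z^i_t(j)\asymp\delta_t^{(1-\alpha(x))/2}$ for every mistake $j$ of every player $i$ who moves at $x$. If $\gamma>0$, then moreover $\rho_t(x)\sim c(x)\,\delta_t^{\alpha(x)}$.*

Thus, under perfect information and with $\gamma>0$, every node of the tree is eventually reached far more often than any given player trembles.

If $x$ is not unilateral, let $\nu(x)\ge2$ be the number of mistakes at the first node on the path to $x$ where there is more than one.

**Theorem 3.** *Let $\gamma>0$, let $x$ be a decision node of a solvable game that is not unilateral, and let $i\in N(x)$.*

*(i) If $\nu(x)=2$, then $\rho_t(x)\asymp\delta_t$, and $z^i_t(j)\asymp1$ for every $j\in S^i$.*

*(ii) If $\nu(x)\ge3$, then almost surely $\rho_t(x)/\delta_t\to0$, and $z^i_t$ converges to the uniform distribution.*

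So a player learns his equilibrium action *if and only if* his node is unilateral. The equilibrium path itself is always learned.

Finally, we allow ties. A game of perfect information has *no relevant ties* if backward induction assigns a single payoff vector $V(x)$ to every node. That is, all the children of a decision node that are best for its player have the same vector $V$. A *mistake* is now an action leading to a child that is not best. This class includes all two-person zero-sum games and all common-interest games of perfect information.

**Theorem 4.** *Let $\gamma>0$, and let $\Gamma$ be a game of perfect information with no relevant ties. Then, almost surely, the fraction of periods in which the path of play contains a mistake tends to $0$, and the average payoff vector tends to $V(o)$.*

## 3 Discussion

### (a) Two related procedures that fail

Theorem 1 does not follow from having small regrets, even in the presence of trembles. Let players $1,\dots,d$, with $d\ge2$, choose in turn between Stop and Go. The first to stop gets $1$, and all the others get $0$. If nobody stops, everyone gets $2$. Backward induction prescribes Go at every node, and by Theorem 1 procedure (2) with $\gamma>0$ finds this for every $d$.

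Consider instead the regret-matching of Hart and Mas-Colell [2000], in which the players are fully informed. If all choose Stop in the first period, then no regret is ever positive, and all choose Stop forever.

Consider next the Hannan-consistent procedure of [HM, Section 3(c)]. It has the same trembles as (2). Otherwise it plays $k$ with probability proportional to the positive part of
$$\sum_{\tau\le t:\,s^i_\tau=k}\frac{U^i_\tau}{p^i_\tau(k)}-\sum_{\tau\le t}U^i_\tau\tag{5}$$
(and uniformly, say, when none of these is positive).

With positive probability, player $\ell$ is the first to stop in period $\ell$, for $\ell=1,\dots,d$. From then on, until all choose Go in the same period, each player's expression (5) is positive for Stop and negative for Go. So each chooses Go with probability $\delta_t/2$. If $d\gamma>1$, then $\prod_t(1-(\delta_t/2)^d)>0$. Hence, with positive probability, the backward induction outcome never occurs at all.

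In this last procedure a tremble lasts for one period. In (2) the action it produces becomes the status quo, and persists until it is corrected.

### (b) Related work

Dynamics defined on the strategic form need not select backward induction; see Cressman and Schlag [1998] for the replicator dynamic. Nor do rare mutations suffice (Nöldeke and Samuelson [1993]). Hart [2002], Kuzmics [2004] and Gorodeisky [2006] obtain backward induction in the agent form. They place a population at each node and take limits of invariant distributions, as mutations become rare and populations large. Here there is one individual per node, and the convergence holds along almost every trajectory.

The closest results are those on reinforcement learning in trees, by Jehiel and Samet [2005], Laslier and Walliser [2005], and Pak and Xu [2016]; the last paper allows ties of the kind in Theorem 4. In these models the learner knows which of his moves were actually made, and evaluates a move on the periods in which it mattered. The same is true of the node-by-node no-regret learners of Lisý *et al.* [2013] in zero-sum games. Selection by better-informed players is studied by Bernasconi *et al.* [2022] and, for learners with priors, in the preprint *Off-Path Experimentation and Equilibrium Selection* [2026].

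Our theorems dispense with the knowledge of having been reached. They concern a general-purpose rule whose parameters do not depend on the depth of the tree. They also give the exact frequencies off the path, and the exact set of players who learn. We know of no earlier results of either kind for regret-based procedures.

Two of our tools are borrowed. Step 1 below uses the Poisson equation, as is standard in stochastic approximation (Benveniste *et al.* [1990]; for learning in games, see Benaïm and Raimond [2010] and Bravo and Faure [2015]). Step 3 uses the quadratic potential of Blackwell [1956] and Hart and Mas-Colell [2000]. It sharpens the $O(\sqrt\delta)$ regret bound of [HM] by taking into account how seldom the player matters.

### (c) Scope

The theorems assume a separate copy of the procedure at each node. We make no claim about a person who applies a single copy to his complete plans. Nor do we treat relevant ties, or simultaneous moves that violate (1). The results are asymptotic, and Theorem 2 itself shows that learning far from the path is slow.

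## 4 Proof

We treat $\gamma=0$ and $\gamma>0$ together. Put $w_t:=t\delta_t$ and $w_0:=0$; this sequence increases to infinity.

All entries of $\Pi^i_t$ are at least $\delta_t/m^i$, so $\Pi^i_t$ has a unique invariant distribution $q^i_t$. Let $q_t:=(q^i_t)_{i\in N}$, and let $\pi_t(x)$ be the probability of reaching $x$ under this mixed profile. For every node $x$ define
$$n_t(x):=\sum_{\tau\le t}\pi_\tau(x),\qquad G_t(x):=\Big(\sum_{\tau\le t}w_\tau\pi_\tau(x)\Big)^{1/2},$$
$$W_t(x):=w_t+G_t(x),\qquad\theta_t(x):=\frac{w_t}{W_t(x)}.$$
Note that $G_t^2\le w_tn_t$. We say that $x$ is *$\lambda$-neglected* at time $t$ if $G_t(x)\le\lambda w_t$. Otherwise $\theta_t(x)<1/\lambda$.

When a player $i\in N(x)$ is fixed, we omit $i$ and $x$ where no confusion can arise. Put $v_t(k):=u^i(k,q_t^{-i})$ and
$$Y_t(j,k):=\sum_{\tau\le t}q_\tau(j)\big(v_\tau(k)-v_\tau(j)\big),\qquad n^j_t:=\sum_{\tau\le t}\pi_\tau q_\tau(j).$$
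The action of $i$ matters only when $x$ is reached. Writing $q_t^{-i}(a)$ for the probability that the other players of $N(x)$ choose $a$, we therefore have
$$v_t(k)-v_t(j)=\pi_t\sum_aq^{-i}_t(a)\big[u^i(q_t\mid x(k,a))-u^i(q_t\mid x(j,a))\big].\tag{6}$$
In particular $|v_t(k)-v_t(j)|\le2M\pi_t$ and $|Y_t(j,k)|\le2Mn_t$.

Let $\eta_t(x)$ be the probability that play from $x$ under $q_t$ contains a mistake. Induction from the terminal nodes gives, in both classes of games,
$$|u^i(q_t\mid x)-V^i(x)|\le2M^i\eta_t(x).\tag{7}$$

The letters $K$ and $\kappa$ denote positive constants that may change from line to line. We shall often sum inequalities that hold only for large $\tau$. The exceptional terms then contribute $O(1)$, which is negligible since $w_t\to\infty$.

The proof has nine steps. Steps 1–5 hold in every game $\Gamma$. Steps 6–8 assume that $\Gamma$ is solvable, and Step 9 makes the assumptions of Theorem 4. We state the steps first.

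- **Step 1:** For every $f:S\to\mathbb R$:

  **(i)** $\sum_{\tau\le t}(f(s_\tau)-f(q_\tau))=o(w_t)$ a.s.

  **(ii)** $\mathbf E[f(s_t)-f(q_t)]\to0$.

  **(iii)** $t\rho_t(x)=n_t(x)+o(w_t)$ and $tC_t(j,k)=Y_t(j,k)+o(w_t)$ a.s.

From here on we fix a trajectory on which (i) and (iii) hold.

- **Step 2:** There are numbers $\omega_t(j,k)\sim\mu w_t/(m(1-\delta_t))$ such that $L_t:=Y_t^+ +\omega_t$ satisfies, for all $j$ and all large $t$,
$$q_t(j)\sum_{k\ne j}L_t(j,k)=\sum_{k\ne j}q_t(k)L_t(k,j).\tag{8}$$
In particular $\omega_t(j,k)\asymp w_t$.

- **Step 3:** **(i)** $Y^+_t(j,k)\lesssim W_t$. **(ii)** $q_t(j)\gtrsim\theta_t$ for every action $j$.

- **Step 4:** At every node $x$:

  **(i)** $\sum_{\tau\le t}\pi_\tau\mathbf 1\{x\text{ is $\lambda$-neglected at }\tau\}\le2\lambda^2w_t$ for all $\lambda>0$ and all $t$.

  **(ii)** $\sum_{\tau\le t}\pi_\tau\theta_\tau\ge G_t-w_t$.

  **(iii)** If $\xi_\tau\ge0$ and $\sum_{\tau\le t}\xi_\tau\lesssim w_t$, then $\sum_{\tau\le t}\xi_\tau/\theta_\tau\lesssim w_t+\sqrt{w_tn_t}$.

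- **Step 5:** Fix a player and one of his actions $b$. Suppose that there are a constant $\Delta>0$ and numbers $e_t(k)\ge0$ such that
$$v_t(b)-v_t(j)\ge\Delta\pi_t-e_t(b)-e_t(j)\quad\text{for all }j\ne b\text{ and all large }t,\tag{9}$$
$$\sum_{\tau\le t}q_\tau(k)e_\tau(k)\lesssim w_t\quad\text{for all }k.\tag{10}$$
Then $q_t(b)\asymp1$, and $q_t(j)\asymp\theta_t$ for all $j\ne b$.

- **Step 6:** The conclusion of Step 5 holds for every player $i$, with $b=b^i$. Moreover, $\eta_t(x)\lesssim\theta_t(x)$ at every node.

- **Step 7:** Suppose that $\pi_t(x)\asymp\delta_t^\alpha$ with $0\le\alpha\le1$. Then $\theta_t(x)\asymp\delta_t^{(1-\alpha)/2}$, and a child $y$ that follows $x$ through $\nu\ge0$ mistakes has $\pi_t(y)\asymp\delta_t^{\alpha+\nu(1-\alpha)/2}$.

- **Step 8:** If $\gamma>0$ and $x$ is unilateral, then $\pi_t(x)\sim(1-\gamma\alpha(x))\,c(x)\,\delta_t^{\alpha(x)}$.

Write $\tilde O(B_t)$ for a quantity whose absolute value is at most $B_t(\log t)^K$, for some $K$ and all large $t$.

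- **Step 9:** For every node $x$ and every $A>0$,
$$\sum_{\tau\le t}\pi_\tau(x)\big[\eta_\tau(x)-(\log t)^{-A}\big]^+=\tilde O(w_t).\tag{11}$$

Here is the plan. Steps 1 and 2 replace the random play by a deterministic system, with errors smaller than the trembles. Step 3 shows that a player who is seldom reached has small regrets, and so keeps trying all his actions.

Steps 4–6 form a backward pass through the tree. A subgame can mislead the player above it only while it is neglected, and a neglected subgame is visited only $O(w_t)$ times. However, the regrets involve counterfactual payoffs, in which these visits are magnified by the factor $1/q_t(k)$. Step 5 handles this in two rounds. A crude estimate shows that the best action always retains a fixed positive probability. This removes the magnification where it matters and yields a sharp estimate. Nothing is assumed in the backward pass about how often a node is reached, which is how the circle mentioned in the Introduction is broken.

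Steps 7 and 8 form a forward pass that computes the frequencies. With ties, no single action is known to retain a fixed probability, and Step 9 uses a different argument.

We turn to the proofs.

• *Proof of Step 1.* In this proof the constants may depend on $\delta$ and $f$. We use the following consequence of Azuma's inequality and the Borel–Cantelli Lemma:

> (∗) A martingale whose $\tau$-th increment is bounded by $K\tau^\gamma$ is almost surely $O(t^{\gamma+1/2}\log t)$. This is $o(w_t)$, because $\gamma<1/4$.

Let $\Pi_t:=\bigotimes_i\Pi^i_t$. Given the history up to $t$, the profile $s_{t+1}$ has distribution $\Pi_t(s_t,\cdot)$. Every summand of $tC_t(j,k)$ is $O(1/\delta_t)$. Hence $C_{t+1}-C_t=O(1/w_t)$ and $\Pi_{t+1}-\Pi_t=O(1/w_t)$, uniformly over histories.

Under $\Pi_t$, each coordinate is redrawn uniformly with probability $\delta_t$. Write $\operatorname{osc}h:=\max h-\min h$. Coupling two copies of the chain gives
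$$\operatorname{osc}\big((\Pi_t)^\ell h\big)\le|N|(1-\delta_t)^\ell\operatorname{osc}h.\tag{12}$$
Summing over $\ell$, we see that if $(I-\Pi_t)g-h$ is constant, then $\operatorname{osc}g\le|N|\operatorname{osc}h/\delta_t$.

Let $g_t$ be the solution of $(I-\Pi_t)g_t=f-f(q_t)$ that vanishes at a fixed profile. Then $g_t=O(1/\delta_t)$. Also
$$(I-\Pi_{t+1})(g_{t+1}-g_t)=(\Pi_{t+1}-\Pi_t)g_t+f(q_t)-f(q_{t+1}).$$
It follows that $g_{t+1}-g_t=O(1/(w_t\delta_t^2))=O(t^{3\gamma-1})$. Integrating the same identity against $q_{t+1}$ gives $f(q_{t+1})-f(q_t)=O(t^{2\gamma-1})$.

Now
$$\begin{aligned}f(s_\tau)-f(q_\tau)={}&[g_\tau(s_\tau)-g_{\tau+1}(s_{\tau+1})]+[g_{\tau+1}(s_{\tau+1})-g_\tau(s_{\tau+1})]\\&+[g_\tau(s_{\tau+1})-(\Pi_\tau g_\tau)(s_\tau)].\end{aligned}$$
Sum over $\tau\le t$. The first bracket telescopes to $O(t^\gamma)$, the second contributes $O(t^{3\gamma}\log t)$, and (∗) applies to the third. All three are $o(w_t)$, which proves (i).

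For (ii), let $\ell:=\lceil t^{1/4}\rceil$ and condition on the history up to $t-\ell$. The next $\ell$ periods can be coupled with the chain that has the fixed matrix $\Pi_{t-\ell}$, with failure probability $O(\ell^2/w_t)\to0$. Since $\ell\delta_t\to\infty$, (12) gives $\mathbf E[f(s_t)-f(q_{t-\ell})]\to0$. Finally, $f(q_t)-f(q_{t-\ell})=O(\ell t^{2\gamma-1})\to0$.

For (iii), first let $f(s)$ be the probability of reaching $x$ under $s$. Then $t\rho_t(x)-\sum_{\tau\le t}f(s_\tau)$ is a martingale with bounded increments. Next let $f(s):=\mathbf 1\{s^i=j\}(u^i(k,s^{-i})-u^i(j,s^{-i}))$. Given the past and $s_\tau^{-i}$, both $f(s_\tau)$ and the $\tau$-th summand of $tC_t(j,k)$ have expectation $p_\tau(j)(u^i(k,s_\tau^{-i})-u^i(j,s_\tau^{-i}))$. In both cases (∗) and (i) give the claim. □

• *Proof of Step 2.* By Step 1(iii), $C_t(j,k)\le2M+o(1)$. Since $2M<\mu/(m-1)$, the minimum in (2) is eventually attained by its first term. Then, for $j\neq k$,
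$$\frac{\mu t}{1-\delta_t}\Pi^i_t(j,k)=Y^+_t(j,k)+\frac{\mu w_t}{m(1-\delta_t)}+o(w_t).$$
Take $L_t(j,k)$ to be the left-hand side. Equation (8) expresses the invariance of $q^i_t$. □

• *Proof of Step 3.* Multiply (8) by $v_t(j)$ and sum over $j$. This gives $L_t\cdot(Y_t-Y_{t-1})=0$, where the scalar product is over pairs $j\ne k$. By the convexity of $y\mapsto\|y^+\|^2$ and by (6),
$$\|Y_t^+\|^2-\|Y_{t-1}^+\|^2\le2Y_t^+\cdot(Y_t-Y_{t-1})=-2\omega_t\cdot(Y_t-Y_{t-1})\lesssim w_t\pi_t.$$
Summing gives $\|Y^+_t\|^2\le KG_t^2+O(1)$, and hence (i). Thus $w_t\lesssim L_t(j,k)\lesssim W_t$. By (8), $q_t(j)W_t\gtrsim(1-q_t(j))w_t$, which gives (ii). □

• *Proof of Step 4.* (i) If $G_\tau\le\lambda w_\tau$, then
$$\pi_\tau=\frac{G_\tau^2-G_{\tau-1}^2}{w_\tau}\le2\lambda(G_\tau-G_{\tau-1}).$$
Let $\sigma$ be the last such time up to $t$. The sum is at most $2\lambda G_\sigma\le2\lambda^2w_t$.

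(ii) Since $W_\tau$ increases, the sum is at least $G_t^2/(w_t+G_t)\ge G_t-w_t$.

(iii) For $\tau\le t$ we have $1/\theta_\tau\le1+\sqrt{n_t/w_\tau}$. Since $w_\tau^{-1/2}$ decreases, summation by parts gives
$$\sum_{\tau\le t}\frac{\xi_\tau}{\sqrt{w_\tau}}\le K\sum_{\tau\le t}\frac{w_\tau-w_{\tau-1}}{\sqrt{w_\tau}}+O(1)\lesssim\sqrt{w_t}.\qquad\square$$

• *Proof of Step 5.* Put $R_t:=w_t+\sqrt{w_tn_t}$, so that $R_t\ge W_t$. By Step 3(ii), $e_\tau(k)\lesssim q_\tau(k)e_\tau(k)/\theta_\tau$. So (10) and Step 4(iii) give $\sum_{\tau\le t}e_\tau(k)\lesssim R_t$ for every $k$.

Let $j\ne b$. Multiplying (9) by $q_t(j)$ and summing gives $Y_t(j,b)\ge\Delta n^j_t-KR_t$. By Step 3(i), it follows that $n^j_t\lesssim R_t$. This holds for every $j\ne b$, so $n^b_t\ge n_t-KR_t$. Multiplying (9) by $q_t(b)$ and summing now gives
$$Y_t(b,j)\le-\Delta n_t+K\big(w_t+\sqrt{w_tn_t}\big)\le\Big(K+\frac{K^2}{4\Delta}\Big)w_t.$$
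Thus $L_t(b,j)\lesssim w_t$, and equation (8) at $b$ yields
$$\sum_{j\ne b}q_t(j)L_t(j,b)\lesssim q_t(b)\,w_t.\tag{13}$$
Since $L_t(j,b)\gtrsim w_t$, we get $1-q_t(b)\lesssim q_t(b)$. Hence $q_t(b)\asymp1$.

With this, (10) gives the better bound $\sum_{\tau\le t}e_\tau(b)\lesssim w_t$. Also $n_t^j\ge\kappa G_t-Kw_t$, by Steps 3(ii) and 4(ii). Returning to (9), we obtain
$$Y_t(j,b)\ge\Delta n^j_t-\sum_{\tau\le t}e_\tau(b)-\sum_{\tau\le t}q_\tau(j)e_\tau(j)-O(1)\ge\kappa G_t-Kw_t.$$
Therefore $W_t\lesssim Y^+_t(j,b)+w_t\lesssim L_t(j,b)$, and (13) gives $q_t(j)\lesssim\theta_t$. The opposite inequality is Step 3(ii). □

• *Proof of Step 6.* We use induction from the terminal nodes, where $\eta_t=0$. At a chance node $x$, each child $y$ has $\theta_t(y)\asymp\theta_t(x)$, and $\eta_t(x)$ is an average of the $\eta_t(y)$.

Let $x$ be a decision node whose children satisfy the claim. We take the players of $N(x)$ in the order used in (1). Assume the conclusion of Step 5 for those who precede $i$. Let $2\Delta$ be the smallest difference in (1) for player $i$; note that $\Delta\le M$.

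By the induction hypotheses and (7), we can fix $\lambda$ so large that the following two statements hold for all large $t$.

- If a child $y$ of $x$ is not $\lambda$-neglected, then $|u^i(q_t\mid y)-V^i(y)|\le\Delta/4$.
- If $x$ is not $\lambda$-neglected, then the predecessors of $i$ follow $b$ with probability so close to $1$ that $\sum_aq^{-i}_t(a)[V^i(x(b^i,a))-V^i(x(j,a))]\ge3\Delta/2$ for all $j\ne b^i$.

Let $\chi_t(y)$ be the indicator that $y$ is $\lambda$-neglected at $t$. By (6), inequality (9) holds with
$$e_t(k):=4M\pi_t(x)\chi_t(x)+2M\pi_t(x)\sum_aq_t^{-i}(a)\,\chi_t(x(k,a)).$$
Now $\pi_t(x)\,q_t(k)\,q^{-i}_t(a)=\pi_t(x(k,a))$. So (10) follows from Step 4(i), applied to $x$ and to its children. Step 5 therefore applies to $i$.

It remains to bound $\eta_t(x)$. Let $y$ be the child of $x$ prescribed by $b$. We have shown that $\pi_t(y)\gtrsim\pi_t(x)$, and hence $W_t(y)\gtrsim W_t(x)$. Thus
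$$\eta_t(x)\le\sum_{i\in N(x)}\big(1-q^i_t(b^i)\big)+\eta_t(y)\lesssim\theta_t(x)+\theta_t(y)\lesssim\theta_t(x).\qquad\square$$

• *Proof of Step 7.* We have $G_t(x)^2\asymp\sum_{\tau\le t}\tau\delta_\tau^{1+\alpha}\asymp t^2\delta_t^{1+\alpha}$. Hence
$$1/\theta_t(x)\asymp1+\delta_t^{-(1-\alpha)/2}\asymp\delta_t^{-(1-\alpha)/2}.$$
By Step 6, $\pi_t(y)\asymp\pi_t(x)\,\theta_t(x)^\nu$. □

Since $\pi_t(o)=1$, and a single mistake halves $1-\alpha$, Step 7 shows that at every unilateral node
$$\pi_t(x)\asymp\delta_t^{\alpha(x)}\quad\text{and}\quad\theta_t(x)\asymp\delta_t^{(1-\alpha(x))/2}.\tag{14}$$

• *Proof of Step 8.* We use induction from the root. By (14) and Step 6, at every unilateral node $\eta_t\to0$ and the probability of each mistake tends to $0$. So the claim passes from $x$ to its children through chance moves and through moves without mistakes.

For the remaining case fix $i\in N(x)$, and put $\alpha:=\alpha(x)$ and $\beta:=(1+\alpha)/2$. The children of $x$ at which all players other than $i$ follow $b$ are unilateral. Hence (6) and (7) give $v_t(k)-v_t(j)=\pi_t\,(V(k)-V(j)+o(1))$. Since $n^j_t\to\infty$,
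$$Y_t(j,k)=n^j_t\,\big(V(k)-V(j)+o(1)\big)\quad\text{for all }j\ne k.$$
In particular $Y^+_t(b^i,j)=0$ for large $t$.

For $j\ne b^i$, put
$$F_t(j):=\frac{m\,q_t(j)\,n^j_t}{\mu w_t}.$$
This is bounded, because $q_t(j)\asymp\delta_t^{1-\beta}$ and $n^j_t\asymp t\delta_t^\beta$. Dividing (8) by $\mu w_t/m$ gives
$$F_t(j)\sum_k[V(k)-V(j)]^+=1+\sum_{k\ne b^i}F_t(k)\,[V(j)-V(k)]^+ +o(1).$$
Comparing with (3), in increasing order of $V(j)$, we find that $F_t(j)\to\phi(j)$. Consequently
$$(n^j_t)^2-(n^j_{t-1})^2\sim2n^j_t\,\pi_tq_t(j)\sim\frac{2\mu\phi(j)}m\,w_t\pi_t.$$
Sum this, using the induction hypothesis and $\sum_{\tau\le t}\tau\delta_\tau^{2\beta}\sim t^2\delta_t^{2\beta}/(2-2\gamma\beta)$. By (4), the result is $n^j_t\sim c(y)\,t\delta_t^\beta$, where $y$ is the child that follows the single mistake $j$. Finally, by (4) again,
$$\pi_t(y)\sim\pi_tq_t(j)\sim\pi_t\,\frac{\mu\phi(j)w_t}{m\,n^j_t}\sim(1-\gamma\beta)\,c(y)\,\delta_t^\beta.\qquad\square$$

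• *Proof of Step 9.* We use induction from the terminal nodes. At a chance node the claim follows from the convexity of $[\,\cdot\,]^+$. Let $x$ be a decision node whose children $xk$ satisfy (11), and let $V(k)$ be the value of $xk$ to the player at $x$. We first show that
$$q_t(j)=\tilde O\big(\sqrt{\theta_t}\big)\quad\text{for every mistake }j.\tag{15}$$

Assume that there is a mistake at $x$, and let $2\Delta$ be the smallest nonzero difference among the $V(k)$. For $\varepsilon>0$ put $e_\tau(k):=2M\pi_\tau[\eta_\tau(xk)-\varepsilon]^+$. By (6) and (7), for all $j$ and $k$,
$$\big|v_\tau(k)-v_\tau(j)-\pi_\tau(V(k)-V(j))\big|\le4M\varepsilon\pi_\tau+e_\tau(j)+e_\tau(k).\tag{16}$$
By the induction hypothesis, $\sum_{\tau\le t}q_\tau(k)e_\tau(k)=\tilde O(w_t)$. This holds for $\varepsilon=(\log t)^{-A}$, and therefore also for constant $\varepsilon$.

*The number of mistakes.* Take the constant $\varepsilon=\Delta/(4M)$. Summation by parts, as in Step 4(iii), gives $\sum_{\tau\le t}q_\tau(k)e_\tau(k)/w_\tau=\tilde O(1)$. By Step 3(ii), $\sum_{\tau\le t}e_\tau(k)=\tilde O(W_t)$. If $j$ is a mistake and $k$ is a best action, then (16) gives $\Delta n^j_t\le Y_t(j,k)+\tilde O(W_t)$. By Step 3(i), there is thus a $K_0>0$ such that
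$$n^j_t\le W_t(\log t)^{K_0}\quad\text{for all mistakes $j$ and all large }t.\tag{17}$$

*The regrets, one at a time.* Now take $\varepsilon:=(\log t)^{-2K_0-1}$. For any $j\ne k$ put
$$J_t(j,k):=\sum_{\tau\le t}\pi_\tau q_\tau(j)Y^+_\tau(j,k).$$
By Step 3(i) and by equation (8) at $k$,
$$q_\tau(j)Y^+_\tau(j,k)\lesssim W_\tau\min\{q_\tau(j),q_\tau(k)\}.$$
The increment of $Y^+_\tau(j,k)^2$ at time $\tau$ is $2Y^+_\tau(j,k)\,q_\tau(j)\,(v_\tau(k)-v_\tau(j))+O(1)$. Sum these increments, using (16), the last display and $t=o(w_t^2)$. We obtain, uniformly in $\sigma\le t$,
$$Y^+_\sigma(j,k)^2=2\big(V(k)-V(j)+O(\varepsilon)\big)J_\sigma(j,k)+\tilde O(w_tW_t).\tag{18}$$
In particular,
$$Y^+_t(j,k)^2+J_t(j,k)=\tilde O(w_tW_t)\quad\text{whenever }V(k)<V(j).\tag{19}$$

Next let $j$ be a mistake and $V(k)=V(j)$. Put $\bar Y:=\max_{\sigma\le t}Y^+_\sigma(j,k)$, so that $J_t(j,k)\le n^j_t\bar Y$. By (18), $\bar Y^2\le O(\varepsilon)\,n^j_t\bar Y+\tilde O(w_tW_t)$. Hence $\bar Y\le O(\varepsilon)\,n^j_t+\tilde O(\sqrt{w_tW_t})$. By (17) and the choice of $\varepsilon$,
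$$J_t(j,k)\le W_t^2\big(o(1)+\tilde O(\sqrt{\theta_t})\big).\tag{20}$$

*Leaving a mistake.* Let $j$ be a mistake. By (8),
$$q_\tau(j)\sum_{k\ne j}Y^+_\tau(j,k)\ge\kappa w_\tau-Kw_\tau q_\tau(j).$$
Multiply by $\pi_\tau$ and sum. Using (17) and $G_t^2\ge W_t^2-2w_tW_t$, we get $\sum_{k\ne j}J_t(j,k)\ge\kappa W_t^2-\tilde O(w_tW_t)$. Remove the terms with $V(k)\le V(j)$ by (19) and (20), and apply (18) to the others. This yields
$$\sum_{k:\,V(k)>V(j)}Y^+_t(j,k)^2\ge W_t^2\big(\kappa-(\log t)^K\sqrt{\theta_t}\big).$$

If $(\log t)^K\sqrt{\theta_t}\ge\kappa/2$, then (15) holds because $q_t(j)\le1$. Otherwise $L_t(j,k)\gtrsim W_t$ for some $k$ with $V(k)>V(j)$. Summing (8) over the set of actions of value at most $V(j)$ shows that the flow out of this set equals the flow into it. The former is at least a constant times $q_t(j)W_t$. The latter is $\tilde O(\sqrt{w_tW_t})$, by (19). This proves (15).

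*The induction step.* Let $A>0$ be arbitrary and put $\varepsilon:=(\log t)^{-A}$. Let $\zeta_\tau$ be the total probability under $q_\tau$ of the mistakes at $x$. Then
$$\pi_\tau(x)[\eta_\tau(x)-\varepsilon]^+\le\pi_\tau(x)\mathbf 1\{\zeta_\tau>\varepsilon/2\}+\sum_k\pi_\tau(xk)[\eta_\tau(xk)-\varepsilon/2]^+.$$
Sum over $\tau\le t$. The second term gives $\tilde O(w_t)$, by the induction hypothesis with $A+1$. By (15), apart from boundedly many $\tau$, the inequality $\zeta_\tau>\varepsilon/2$ implies that $x$ is $\lambda$-neglected at $\tau$, where $\lambda$ is a fixed power of $\log t$. So the first term also gives $\tilde O(w_t)$, by Step 4(i). □

• *Proof of the Theorems.* By Step 1,
$$\rho_t(x)=\frac1t\sum_{\tau\le t}\pi_\tau(x)+o(\delta_t),\qquad z^i_t(j)=\frac1t\sum_{\tau\le t}q^i_\tau(j)+o(\delta_t).$$
Also $(1/t)\sum_{\tau\le t}\delta_\tau^\alpha\sim\delta_t^\alpha/(1-\gamma\alpha)$ for $0\le\alpha\le1$. Theorem 2 now follows from (14) and Steps 6 and 8.

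In Theorem 1 every decision node is unilateral and is preceded by at most $d-1$ mistakes. So
$$1-z_t(b)\le\sum_i\big(1-z^i_t(b^i)\big)\lesssim\delta_t^{2^{-d}}.$$
When $\gamma>0$ we also have $q_t\to b$ almost surely, and Step 1(ii) gives $\mathbf P[s_t=b]\to1$.

In Theorem 3, let $y$ be the node that immediately follows the first multiple mistake on the path to $x$. The parent of $y$ is unilateral, so its exponent $\alpha$ is less than $1$.

If $\nu(x)=2$, Step 7 gives $\pi_t(y)\asymp\delta_t$. Applying Step 7 repeatedly with $\alpha=1$ gives $\pi_t(x)\asymp\delta_t$ and $\theta_t(x)\asymp1$. Part (i) follows from Step 3(ii).

If $\nu(x)\ge3$, Step 7 gives $\pi_t(x)\le\pi_t(y)=o(\delta_t)$. Hence $n_t(x)=o(w_t)$ and $Y_t=o(w_t)$, so $L_t(j,k)\sim\mu w_t/m$ for all $j\ne k$. Equation (8) becomes $(m-1)q_t(j)=1-q_t(j)+o(1)$, which gives part (ii).

For Theorem 4, Step 9 at the root gives $(1/t)\sum_{\tau\le t}\eta_\tau(o)\to0$. Thus $\rho_t(x)\to0$ for every terminal node $x$ that is preceded by a mistake. By Step 1(iii) at the terminal nodes, the average payoff of $i$ is $(1/t)\sum_{\tau\le t}u^i(q_\tau)+o(1)$. By (7), this tends to $V^i(o)$. □

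*Remark.* When $\gamma>0$, the players may use different constants $\mu^i$ and $\delta^i$. We still have $\omega_t\asymp w_t$ for everyone, with constants that now depend on these choices, and $\mu$ is replaced in (4) by $\mu^i\delta^i/\delta$.

The exponents, however, cannot be chosen freely, although they can be for convergence to correlated equilibria in [HM]. Let player 2 be reached only through a strictly dominated action of player 1, and let their exponents satisfy $0<2\gamma_2<\gamma_1<1/4$. Step 1 holds with the smaller trembles. Step 5, with $e_t=0$, shows that player 2 is reached with probability of order $t^{-\gamma_1/2}=o(t^{-\gamma_2})$. As in Theorem 3(ii), his empirical play converges to the uniform distribution.
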